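# With Two Picks per Round, Regret Is Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in which the learner picks $B$ points per round, pays the smallest of their costs, and is compared with the best single point in hindsight. We consider Lipschitz convex costs on any symmetric convex body in $\mathbb R^d$, under any norm. We show that the minimax regret with two picks, at every horizon $T\ge d$, equals the vector balancing constant of the problem up to factors polylogarithmic in $d$. So one pick is governed by random signs, and two picks by the best signs. We also prove a trade-off with no logarithmic loss: with $B\ge2$ picks, the regret over any horizon is at most 800 times the one-pick minimax regret over $\lceil d/\ln B\rceil$ rounds. This is tight in $\ell_p$ for every $p>1$. The lower bounds need only finitely many arms and linear costs. Finally, we give an oracle-efficient two-pick algorithm and an application to feasibility problems with infinitely many constraints.

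## 1 Introduction

In adversarial online learning, a learner repeatedly commits to an action, sees a cost function, and pays for its action. Falck and Orton [2022] asked what it gains by committing to $B$ actions and keeping the cheapest, when the benchmark remains the best single action. For $N$ unrelated arms they proved regret $O(T^{1/(B+1)}\ln(N)^{B/(B+1)})$. They left open how to prove strong lower bounds, and where else such an algorithm can replace a standard regret minimizer.

In many uses of a budget the actions have structure, and their number says little about the difficulty:

1. **Routing.** A packet is sent along $B$ paths. There are exponentially many paths, but their delays are linear in the edge delays.
2. **Model portfolios.** One runs $B$ parameter settings on each task and keeps the best. The settings form a continuum.
3. **Robust feasibility.** A solver must satisfy $B$ sampled constraints at once, drawn from an infinite family.

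Formally, fix an origin-symmetric convex body $K\subset\mathbb R^d$ and a norm $\|\cdot\|$ with dual unit ball $L$. An oblivious adversary chooses convex 1-Lipschitz costs $c_1,\dots,c_T:K\to\mathbb R$. In round $t$ the learner picks $S_t\subset K$ with $|S_t|\le B$, pays $c_t(S_t):=\min_{x\in S_t}c_t(x)$, and observes $c_t$. The minimax regret is

$$R_{B,T}:=\inf_{\mathbf{ALG}}\ \sup_{c_1,\dots,c_T}\ \mathbb E\Big[\sum_{t=1}^Tc_t(S_t)-\min_{x\in K}\sum_{t=1}^Tc_t(x)\Big].$$

In the *finite* version, learner and benchmark are restricted to a finite set of arms $\mathcal A\subset K$, and $c_t(a)=\langle g_t,a\rangle$ with $g_t\in L$. Let $R^{\rm fin}_{B,T}$ be the supremum over $\mathcal A$ of its minimax regret. Both quantities are nondecreasing in $T$ and nonincreasing in $B$.

Write $h_K(\theta)=\max_{x\in K}\langle\theta,x\rangle$ and $\Delta=\max_{x\in K}\|x\|$. The Euclidean norm is $|\cdot|$, the unit ball of $\ell_p^d$ is $\mathbb B_p^d$, and $\lesssim$ hides universal constants.

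The case $B=1$ is understood. Up to a factor of two, $R_{1,T}$ is the largest value of $\mathbb E\,h_K(\sum_{t\le T}\sigma_tg_t)$, where the $\sigma_t$ are random signs and each $g_t\in L$ may depend on earlier signs [Rakhlin et al., 2015]. Which quantity takes its place when $B\ge2$?

### 1.1 Contributions

**Theoretical results:** The answer is the *vector balancing constant* from discrepancy theory,

$$\mathrm{vb}:=\sup_m\ \sup_{g_1,\dots,g_m\in L}\ \min_{\sigma\in\{\pm1\}^m}h_K\Big(\sum_i\sigma_ig_i\Big).$$

For every body, every norm and every $T\ge d$, Theorem 9 gives

$$\frac{\mathrm{vb}}{\ln(2d)}\ \lesssim\ R_{2,T}\ \lesssim\ \mathrm{vb}\cdot\ln^{9/2}(2d).$$

For every budget $B\ge2$ and every horizon, Theorem 6 gives

$$R_{B,T}\le800\,R_{1,\lceil d/\ln B\rceil}.$$

Any worst-case bound for the ordinary game therefore yields a horizon-free bound for the budgeted game: substitute $\lceil d/\ln B\rceil$ for $T$.

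**Algorithmic results:** The algorithm behind these bounds evaluates nested integrals, and we do not know how to run it efficiently. In Section 4 we give a variant of Follow the Perturbed Leader which needs only offline minimization. Given suitable coordinates, it is optimal for $T\ge d$ up to powers of $\ln d$ and one factor of $\ln T$.

**Techniques:** A second sample gains roughly the mean absolute deviation of the cost. Exponential weights loses roughly the variance times the learning rate. If a regularizer makes every Lipschitz cost concentrate, the gain pays for a large learning rate.

A single Gibbs distribution can still spend entropy $d\ln T$ locating the best point. We avoid this by nesting Gibbs distributions at shrinking scales. The costs seen by the outer levels need not be convex, and we have no Lipschitz bound for them. The main step is to show that they concentrate anyway.

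### 1.2 Relation to prior work

Bhaskara et al. [2023] showed that two picks give horizon-free regret. Using differentially private noise, they obtained $O(\ln N)$ for experts, $O(d^2\ln d)$ for linear costs with $K=L=[-1,1]^d$, and an extension to convex costs. Lemma 5 is a $B$-sample form of their reverse prophet inequality. Di Gregorio et al. [2026] allow noisy and infrequent comparisons, and their bound becomes $O(d\ln T)$ with a noiseless comparison in every round. Guan [2026] settles the case of unstructured arms under semi-bandit feedback. These bounds depend on the dimension or the number of arms. To our knowledge, no characterization for a given geometry was known.

Volume and discrepancy characterize the error of private query release [Hardt and Talwar, 2010; Nikolov et al., 2013], which suggested the form of Theorem 9. Widths of the domain also appear in one-pick small-loss bounds [Sakaue, 2026]. Our upper bound is a Gaussian width and our lower bound is a volume. That both are close to $\mathrm{vb}$ is a theorem of Dadush et al. [2018].

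We also borrow several methods. Multiscale exponential weights appear in Cesa-Bianchi and Lugosi [1999] and Gaillard and Gerchinovitz [2015], and regularized Gibbs sampling in Gopi et al. [2022]. Bobkov and Ledoux [2000] derive concentration from uniform convexity through the Prékopa–Leindler inequality. Lemma 7 adapts the renorming method of Pisier [1975] and Srebro et al. [2011].

## 2 Follow the Nested Leaders

We first note that it suffices to prove upper bounds for convex costs and lower bounds for finitely many arms. All proofs are in the appendix.

**Proposition 1.** $R^{\rm fin}_{B,T}\le2R_{B,T}$.

### 2.1 Generalizing exponential weights

For a function $f$, write $\mathrm{gap}_f(y,y')=\frac{f(y)+f(y')}2-f\big(\frac{y+y'}2\big)$.

**Definition 1.** A *kernel* is a convex function $\psi:\mathbb R^d\to[0,\infty]$ which tends to infinity at infinity and whose domain $\{\psi<\infty\}$ is open and nonempty. It is *$(\Lambda,\varepsilon)$-curved* if $\mathrm{gap}_\psi(z,z')\ge\Lambda(\|z-z'\|-\varepsilon)$ throughout its domain.

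Fix kernels $\psi_0,\dots,\psi_J$, where $\psi_j$ is $(\Lambda_j,\varepsilon_j)$-curved with $\Lambda_j\ge6$ and $\varepsilon_j>0$, and $\psi_0$ is finite on $\operatorname{int}K$. Fix rates $\eta_1,\dots,\eta_J>0$. For continuous $F:K\to\mathbb R$, define

$$\Phi_J^F(y_1,\dots,y_J)=\inf_{x\in K}\Big[F(x)+\psi_0(x)+\sum_{j=1}^J\psi_j(x-y_j)\Big],\tag{1}$$

$$\Phi^F_{j-1}(y_1,\dots,y_{j-1})=-\frac1{\eta_j}\ln\int e^{-\eta_j\Phi_j^F(y_1,\dots,y_j)}\,dy_j.$$

The points $y_1,y_2,\dots$ are increasingly precise guesses of the leader. The number $\Phi_0^F$ is our potential.

> **Algorithm 1: FNL.** In round $t$, let $F=\sum_{s<t}c_s$. Pick $B$ independent copies of the following point $X$.
>
> 1. For $j=1,\dots,J$, draw $Y_j$ with density proportional to $\exp(-\eta_j\Phi_j^F(Y_1,\dots,Y_{j-1},\cdot))$.
> 2. Let $X\in K$ come within $\varepsilon_J$ of the infimum in (1) at $(Y_1,\dots,Y_J)$.

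**Theorem 2.** Put

$$\kappa_j=4\eta_j\varepsilon_{j-1}+\frac6{\Lambda_{j-1}},\qquad H_j=\ln\frac{\int\sup_{x\in K}e^{-\eta_j\psi_j(x-y)}\,dy}{\int e^{-\eta_j\psi_j(y)}\,dy}.$$

If $\sum_{j=1}^J\kappa_j\le\frac12\ln B$, then the expected regret of **FNL** is at most

$$\sup_{\operatorname{int}K}\psi_0+\sum_{j=1}^J\frac{H_j}{\eta_j}+2T\varepsilon_J.$$

The proof has three steps. Fix a round with past cost $F$ and new cost $c$. Let $u_j=\Phi_j^{F+c}-\Phi_j^F$ be the cost as seen from level $j$. First, $u_j$ can only vary where $\Phi_j^F$ is curved. Nothing is lost in passing through the deeper levels.

**Lemma 3.** Fix $j\ge1$ and $y_1,\dots,y_{j-1}$, and regard $\Phi_j^F$ and $u_j$ as functions of $y_j$. Wherever $\Phi_j^F$ is finite,

$$\mathrm{gap}_{\Phi_j^F}(y,y')\ge\Lambda_{j-1}\big(|u_j(y)-u_j(y')|-\varepsilon_{j-1}\big).$$

Second, under this condition a soft minimum gains no more than a bounded reweighting does. A concentration bound alone would leave a small additive error in every round, so we need an exact inequality. Define $\phi_\kappa(s)=\min(e^{-\kappa}s,e^\kappa s)$.

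**Lemma 4.** Let $e^{-V}$ be a probability density on an open convex set $\Omega$, with $V$ finite and convex. Let $U:\Omega\to\mathbb R$ be bounded and continuous. Suppose that $\mathrm{gap}_V(y,y')\ge\Lambda(|U(y)-U(y')|-a)$ on $\Omega$, where $\Lambda\ge6$ and $a\ge0$. Then, with $\kappa=4a+6/\Lambda$,

$$-\ln\mathbb E e^{-U}\ge m+\mathbb E\phi_\kappa(U-m)\qquad\text{for every }m\in\mathbb R.$$

Third, the budget pays for that reweighting.

**Lemma 5.** Let $W_1,\dots,W_B$ be independent copies of a bounded random variable $W$, and let $0\le\kappa\le\frac12\ln B$. Then $\mathbb E\min_iW_i\le m+\mathbb E\phi_\kappa(W-m)$ for some $m$.

**Adaptive adversaries:** The sampling distribution depends only on past costs, and the proof bounds the sum of conditional expected costs along every cost sequence. Theorem 2 therefore also holds when $c_t$ depends on earlier picks.

**Choice of depth:** In our applications $\varepsilon_J\to0$ and $\sum_jH_j/\eta_j$ converges. The horizon is used only to choose $J$.

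## 3 Regret bounds for every geometry

### 3.1 A budget shortens the horizon

**Theorem 6.** For every $B\ge2$ and every $T$, we have $R_{B,T}\le800\,R_{1,\lceil d/\ln B\rceil}$.

The kernels are rescaled copies of one function, which the one-pick game supplies.

**Lemma 7.** For every $n\ge1$ there is a $(1,2R_{1,n}/n)$-curved kernel with domain $\operatorname{int}K$ and values in $[0,2R_{1,n}]$ there.

For $K=L=[-1,1]^d$, the standard bound $R_{1,n}\lesssim d\sqrt n$ gives $O(d^{3/2})$ in place of $O(d^2\ln d)$. The next result shows that the cutoff $d/\ln B$ has the right order, even for exponentially large budgets.

**Proposition 8.** Fix $p\in(1,\infty]$, and let $K=\mathbb B_p^d$ with the $\ell_p$ norm. For $2\le B\le e^{d/8}$ and every $T$, both $R_{B,T}$ and $R^{\rm fin}_{B,T}$ are

$$\Theta_p\Big(\min\{T,\ d/\ln B\}^{\max\{1/2,\,1-1/p\}}\Big).$$

### 3.2 Two picks and discrepancy

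The dimension can greatly overstate the difficulty of a particular problem. Our main theorem applies to each geometry separately.

**Theorem 9.** For every $T\ge d$,

$$\frac{\mathrm{vb}}{\ln(2d)}\lesssim R_{2,T}\lesssim\mathrm{vb}\cdot\ln^{9/2}(2d).$$

Moreover, for every $B\ge2$ and $T\ge d$,

$$R^{\rm fin}_{B,T}+\Delta\gtrsim\frac{\mathrm{vb}}{\ln B\,\ln(2d)}.$$

Thus, apart from the scale $\Delta$ of a single round, polynomially many picks improve on two by at most a polylogarithmic factor.

For the upper bound we use quadratic kernels. Let $Z$ be a standard Gaussian vector and $w(K)=\mathbb Eh_K(Z)$.

**Lemma 10.** If $L\subseteq\mathbb B_2^d$, then $R_{2,T}\lesssim w(K)\ln^2(2d)$ for every $T$.

For the lower bound, let $v_m$ be the maximum of $\mathrm{vol}_m(GK)^{1/m}$ over $m\times d$ matrices $G$ with rows in $L$. Put $\nu=\max_{m\le d}mv_m$. We find arms whose images under $G$ occupy an $e^{-O(m)}$ fraction of a cube. They are rich enough for one arm to correlate with random costs, while the cube limits the benefit of extra picks.

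**Lemma 11.** For every $B\ge2$, we have $R^{\rm fin}_{B,d}+\Delta\gtrsim\nu/\ln B$.

**Examples:** Take $K=\mathbb B_1^d$ with the Euclidean norm. This is the Komlós setting, where $\mathrm{vb}\lesssim\sqrt{\ln(2d)}$ [Banaszczyk, 1998], so the regret is polylogarithmic in $d$ at all horizons. For the nuclear-norm ball of $n\times n$ matrices with the Frobenius norm, the regret for $T\ge n^2$ is $\sqrt n$ up to logarithms. Indeed $w(K)\lesssim\sqrt n$, and the matrices $e_1e_i^\top$ show that $\mathrm{vb}\ge\sqrt n$.

**Some loss is necessary:** Take $K=L=\mathbb B_1^d$, so that $\mathrm{vb}\le2$ [Beck and Fiala, 1981]. Use the arms $e_1,\dots,e_d$, and for $d$ rounds give cost $-1$ to a uniformly random arm. Two picks gain at most 2 in expectation. The best arm gains the maximum load of $d$ balls in $d$ bins, which is $(1+o(1))\ln d/\ln\ln d$. So Theorem 9 cannot hold with constant factors.

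## 4 An oracle-efficient algorithm

We now return to the perturbed leaders of Kalai and Vempala [2005]. We use the smoothed potential of Abernethy et al. [2014]. The first pick is the mean perturbed leader, a relative of the functional Steiner point [Sellke, 2020]. The second pick averages over only part of the noise.

> **Algorithm 2: Follow the Averaged Leaders (FAL).** Let $n=\lceil\log_2(2T)\rceil$ and $\sigma=C_0\sqrt n$, for a large universal constant $C_0$. In round $t$, let $F=\sum_{s<t}c_s$, and let $x(z)$ minimize $F(x)+\langle z,x\rangle$ over $K$.
>
> 1. Draw independent $Z_1,\dots,Z_n\sim N(0,\sigma^2I_d)$. Define $x_i=\mathbb E[x(Z_1+\dots+Z_n)\mid Z_1,\dots,Z_i]$.
> 2. Independently, let $I=i$ with probability $2^{-i}$ for $1\le i\le n$, and $I=0$ otherwise.
> 3. Pick $x_0$ and $x_I$.

**Theorem 12.** If $L\subseteq\mathbb B_2^d$, then **FAL** has expected regret $O(w(K)\ln(2T))$. This remains true if each of its two conditional means is estimated from $T^2$ samples.

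In suitable coordinates, this bound is $O(\mathrm{vb}\cdot\ln^{5/2}(2d)\ln(2T))$ by (5) below. The idea is that either the cost rises along the martingale $(x_i)$ and $x_0$ is cheap, or it fluctuates and $x_I$ provides a gain.

## 5 Connections to other problems

The linear programming reduction of Falck and Orton [2022] now extends to infinitely many constraints. Let $P$ be convex. Let $f(a,x)$ be convex and 1-Lipschitz in $a\in K$, and concave in $x\in P$. We seek $x$ with $f(a,x)\ge0$ for all $a$. A *$B$-fold oracle* takes a distribution on $K^B$ and returns $x\in P$ with $\mathbb E\min_if(a_i,x)\ge0$, or reports that none exists.

**Proposition 13.** Let $B\ge2$, and let $R$ be the upper bound in Theorem 6 or Theorem 9. With $\lceil R/\delta\rceil$ oracle calls, one can either certify infeasibility or find $x$ with $f(a,x)\ge-\delta$ for all $a\in K$.

The usual one-pick reduction has a number of calls quadratic in $1/\delta$. The improvement requires the stronger oracle.

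## 6 Conclusion

A second pick changes the quantity that governs regret from a Rademacher average to a discrepancy. A budget of $B$ also caps the effective horizon at $d/\ln B$.

Three questions remain. (a) **Logarithms:** What are the right exponents in Theorem 9? (b) **Large budgets:** Which quantity describes every geometry when $\ln B$ is polynomial in $d$? (c) **Efficiency:** Can the horizon-free bounds be attained in polynomial time?

# Appendix

## A. Section 2: Follow the Nested Leaders

**Proof of Proposition 1.** Let $K'=\operatorname{conv}\mathcal A$. Run a learner for $K$ on the costs $\tilde c_t=\frac12(c_t+\operatorname{dist}(\cdot,K'))$, with distance measured in $\|\cdot\|$. These are convex and 1-Lipschitz. Replace each pick $x$ by a nearest point $x'\in K'$, and then by a random arm with mean $x'$. We have $c_t(x')\le2\tilde c_t(x)$, and an expected minimum is at most the minimum of the expectations. Since $2\tilde c_t=c_t$ on $\mathcal A$, the regret at most doubles. ∎

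**Properties of the potential.** Let $\Omega_j$ consist of those $(y_1,\dots,y_j)$ for which some $x\in K$ makes $\psi_0(x)+\sum_{i\le j}\psi_i(x-y_i)$ finite. This set is open and convex. Kernels grow at least linearly at infinity, so all the integrals converge, and $\Phi_j^F$ is finite exactly on $\Omega_j$.

By induction, the map $F\mapsto\Phi_j^F$ is monotone, commutes with adding constants, and is concave by Hölder's inequality. If $F$ is convex, then $\Phi_j^F$ is convex by Prékopa's theorem on marginals of log-concave functions. Hence $u_j$ is continuous on $\Omega_j$, and $\min_Kc\le u_j\le\max_Kc$. To make $X$ measurable, take the first suitable point of a fixed dense sequence in $K$.

**Proof of Lemma 3.** Write $\Lambda=\Lambda_{j-1}$ and $\varepsilon=\varepsilon_{j-1}$. For $s\in\mathbb R$, let $E^s(p)$ be the bracket in (1) with $F+sc$ in place of $F$, as a function of $p=(x,y_j,\dots,y_J)$. Let $G^s(y)=\Phi_j^{F+sc}(y_1,\dots,y_{j-1},y)$.

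Every term of $E^0$ is convex. The term containing $\psi_{j-1}$ depends on $p$ only through $x$. Its curvature and the inequality $\|x-x'\|\ge c(x)-c(x')$ give

$$E^0\Big(\frac{p+p'}2\Big)\le\frac{E^{-2\Lambda}(p)+E^{2\Lambda}(p')}2+\Lambda\varepsilon.$$

This relation between three functions survives taking infima over $x$ and $x'$. It also survives each operation $-\eta^{-1}\ln\int e^{-\eta(\cdot)}$. That is the Prékopa–Leindler inequality: if $h(\frac{y+y'}2)^2\ge f(y)g(y')$ for nonnegative measurable $f,g,h$, then $(\int h)^2\ge\int f\int g$. Integrating out $y_J,\dots,y_{j+1}$ yields

$$G^0\Big(\frac{y+y'}2\Big)\le\frac{G^{-2\Lambda}(y)+G^{2\Lambda}(y')}2+\Lambda\varepsilon.$$

Since $G^s$ is concave in $s$, we have $G^s\le G^0+su_j$ for $s\notin(0,1)$. Therefore $\mathrm{gap}_{G^0}(y,y')\ge\Lambda(u_j(y)-u_j(y')-\varepsilon)$. Exchanging $y$ and $y'$ completes the proof. ∎

**Proof of Lemma 4.**

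*Step 1: reduction to one dimension.* We use the localization lemma [Lovász and Simonovits, 1993]. If lower semicontinuous integrable functions $f_1,f_2$ on $\mathbb R^d$ have positive integrals, then there are $y_0,y_1\in\mathbb R^d$ and an affine $\ell:[0,1]\to[0,\infty)$ such that

$$\int_0^1\ell(t)^{d-1}f_i((1-t)y_0+ty_1)\,dt>0\qquad(i=1,2).$$

Suppose our claim fails for some $m$. Then for some $\tau$, both $(e^{-U}-e^{-\tau})e^{-V}$ and $(m+\phi_\kappa(U-m)-\tau)e^{-V}$ have positive integrals. Multiply them by $\chi=(1-k\operatorname{dist}(\cdot,\Omega'))_+$, where $\Omega'\subset\Omega$ is compact and convex. For large enough $\Omega'$ and $k$, the products are continuous, are compactly supported in $\Omega$, and still have positive integrals.

Localization gives a counterexample on an interval, with density proportional to $\ell^{d-1}\chi e^{-V}$. The factor $\ell^{d-1}\chi$ is log-concave, so the hypothesis on gaps is preserved. We may thus assume that $\Omega$ is an interval. Call the measure $\mu$.

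*Step 2: an isoperimetric inequality.* Put $r=\kappa/2=2a+3/\Lambda$. Suppose that $y<y'$ and $|U(y)-U(y')|\ge r$. Then

$$\mathrm{gap}_V(y,y')\ge\Lambda(r-a)=\tfrac12\Lambda r+\tfrac32\ge3r+\tfrac32=:b.$$

Let $z$ be the midpoint. One endpoint, say $y'$, has $V(y')-V(z)\ge b$. By convexity, $V(y'+s)-V(z+s)\ge b$ whenever $s\ge0$ and $y'+s\in\Omega$. So $\mu(y',\infty)\le e^{-b}\mu(z,\infty)$, and hence $\mu(y,y')\ge(e^b-1)\mu(y',\infty)$. The other case is symmetric. As $e^b-1\ge2e^{3r}$, in both cases

$$\mu(y,y')\ge2e^{3r}\mu(-\infty,y)\,\mu(y',\infty).$$

Any point with $U\le s$ is separated from any point with $U\ge s+r$ by a component of $\{s<U<s+r\}$ at whose endpoints $U$ takes the values $s$ and $s+r$. Summing over these components gives

$$\mathbb P(s<U<s+r)\ge2e^{3r}\,\mathbb P(U\le s)\,\mathbb P(U\ge s+r).\tag{2}$$

*Step 3: integration.* Let $p_0=1/(1+e^\kappa)$. The concave function $m\mapsto m+\mathbb E\phi_\kappa(U-m)$ has right derivative $1-e^{-\kappa}\mathbb P(U>m)-e^\kappa\mathbb P(U\le m)$. It is therefore maximized at a $p_0$-quantile of $U$, and it suffices to treat this $m$. After shifting $U$, assume that $m=0$. Both $\mathbb P(U\le0)$ and $\mathbb P(U\ge0)$ are then at least $p_0$.

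Let $q(s)$ denote either $\mathbb P(U>s)$ or $\mathbb P(-U>s)$. Since $2e^{3r}p_0\ge e^r$, inequality (2) gives

$$q(s+r)\le\frac{q(s)}{1+e^r}\qquad(s\ge0).$$

Put $M=\int_0^\infty q$ and $M'=\int_0^\infty(e^s-1)q(s)\,ds$. Split the latter integral at $r$ and use $e^{s+r}-1=(e^r-1)+e^r(e^s-1)$. This gives

$$M'\le(e^r-1)M+\frac{e^r}{1+e^r}M'.$$

Hence $M'\le(e^{2r}-1)M$, that is, $\int_0^\infty e^sq\le e^\kappa M$. By Cauchy–Schwarz, also $\int_0^\infty e^{-s}q\ge e^{-\kappa}M$. Apply the first bound to the lower tail and the second to the upper tail:

$$\mathbb Ee^{-U}-1\le e^\kappa\,\mathbb E(-U)_+-e^{-\kappa}\,\mathbb EU_+=-\mathbb E\phi_\kappa(U).$$

The claim follows from $\ln x\le x-1$. ∎

**Proof of Lemma 5.** Put $\beta=e^\kappa$ and $p_0=1/(1+\beta)$, and let $m$ be a $p_0$-quantile of $W$. Bernoulli's inequality and $B\ge\beta^2$ give $(1-p_0)^B=(1+1/\beta)^{-B}\le p_0$.

For $p\le p_0$, concavity now gives $1-(1-p)^B\ge\beta p$. For $p\ge p_0$, monotonicity gives $(1-p)^B\le(1-p)/\beta$. With $p(s)=\mathbb P(W\le s)$, we obtain

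$$\mathbb E\min_iW_i-m=\int_m^\infty(1-p(s))^Bds-\int_{-\infty}^m\big(1-(1-p(s))^B\big)ds\le\mathbb E\phi_\kappa(W-m).\qquad∎$$

**Proof of Theorem 2.** By definition, $u_{j-1}=-\eta_j^{-1}\ln\mathbb E[e^{-\eta_ju_j}\mid Y_1,\dots,Y_{j-1}]$. Lemma 3 allows us to apply Lemma 4 with $U=\eta_ju_j$ and $a=\eta_j\varepsilon_{j-1}$. Since $\phi_\kappa$ is positively homogeneous, for every $m$,

$$u_{j-1}-m\ge\mathbb E[\phi_{\kappa_j}(u_j-m)\mid Y_1,\dots,Y_{j-1}].$$

Each $\phi_\kappa$ is increasing and concave, and $\phi_\kappa\circ\phi_{\kappa'}=\phi_{\kappa+\kappa'}$. Repeated use of Jensen's inequality gives

$$u_0\ge m+\mathbb E\phi_\kappa(u_J-m),\qquad\kappa=\sum_j\kappa_j.\tag{3}$$

Let $E(x)$ be the bracket in (1) at $(Y_1,\dots,Y_J)$. The curvature of $\psi_J$, together with $E(\frac{x+X}2)\ge\inf E$ and $E(X)\le\inf E+\varepsilon_J$, gives

$$E(x)\ge\inf E-\varepsilon_J+2\Lambda_J(\|x-X\|-\varepsilon_J)_+\ge\inf E+\|x-X\|-2\varepsilon_J.$$

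As $c$ is 1-Lipschitz, $u_J\ge c(X)-2\varepsilon_J$. Combining (3) with Lemma 5 for $W=c(X)-2\varepsilon_J$ yields

$$\mathbb E\,c(S_t)\le\Phi_0^{F+c}-\Phi_0^F+2\varepsilon_J.$$

Let $F_T=\sum_{t\le T}c_t$. The total expected cost is thus at most $\Phi_0^{F_T}-\Phi_0^0+2T\varepsilon_J$. Substituting any $x^*\in\operatorname{int}K$ in (1) gives

$$\Phi_0^{F_T}\le F_T(x^*)+\psi_0(x^*)-\sum_j\frac1{\eta_j}\ln\int e^{-\eta_j\psi_j}.$$

Minimizing each term of (1) separately gives

$$\Phi_0^0\ge-\sum_j\frac1{\eta_j}\ln\int\sup_{x\in K}e^{-\eta_j\psi_j(x-y)}dy.$$

Subtract, and let $x^*$ approach a minimizer of $F_T$. ∎

## B. Section 3: Regret bounds for every geometry

**Proof of Lemma 7.** Write $R=R_{1,n}$. Let $\sigma_t$ be independent signs, and let each $g_t\in L$ depend on earlier signs. Against the costs $-\sigma_t\langle g_t,\cdot\rangle$, every one-pick learner has expected cost zero. Hence $\mathbb Eh_K(\sum_{t\le n}\sigma_tg_t)\le R$. Define

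$$\Psi(\theta)=\sup\ \mathbb E\Big[h_K\Big(\theta+\sum_{t\le\tau}\sigma_tg_t\Big)-\frac{\tau R}n\Big],$$

where the supremum is over all such sequences and all bounded stopping times $\tau\ge0$.

Split the sum into blocks of $n$ steps. Since $h_K$ is subadditive, $\mathbb Eh_K(\sum_{t\le\tau}\sigma_tg_t)\le R\,\mathbb E\lceil\tau/n\rceil$. Therefore $h_K\le\Psi\le h_K+R$. Prepending one step shows that

$$\tfrac12\big(\Psi(\theta+g)+\Psi(\theta-g)\big)\le\Psi(\theta)+R/n\qquad(g\in L).$$

The convex function $\Psi^*(x)=\sup_\theta[\langle\theta,x\rangle-\Psi(\theta)]$ takes values in $[-R,0]$ on $K$. Testing it at $\theta+g$ and $\theta-g$ gives

$$\frac{\Psi^*(x)+\Psi^*(x')}2\ge\Big\langle\theta,\frac{x+x'}2\Big\rangle-\Psi(\theta)+\frac{\langle g,x-x'\rangle}2-\frac Rn.$$

Taking suprema over $\theta$ and $g$ yields $\mathrm{gap}_{\Psi^*}(x,x')\ge\frac12\|x-x'\|-R/n$. The restriction of $2(\Psi^*+R)$ to $\operatorname{int}K$ is the required kernel. ∎

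**Proof of Theorem 6.** Put $n=\lceil d/\ln B\rceil$, $R=R_{1,n}$ and $\varepsilon=2R/n$. With $\psi$ from Lemma 7, take

$$\psi_j(z)=70\cdot2^{-j}\psi(4^jz),\qquad\Lambda_j=70\cdot2^j,\qquad\varepsilon_j=4^{-j}\varepsilon,\qquad\eta_j=\frac{2^j\ln B}{64\varepsilon}.$$

Then $\sum_j\kappa_j\le\frac14\ln B+\frac{12}{70}\le\frac12\ln B$.

The kernel $\psi_j$ has domain $4^{-j}\operatorname{int}K$ and is at most $140\cdot2^{-j}R$ there. Hence

$$H_j\le d\ln(1+4^j)+140\cdot2^{-j}R\,\eta_j.$$

Using $\ln(1+4^j)\le2j$, Theorem 2 bounds the regret by

$$280R+\frac{128\,d\varepsilon}{\ln B}\sum_{j\ge1}j2^{-j}+2T\varepsilon_J\le792R+2T\varepsilon_J.$$

This is at most $800R$ for large $J$. ∎

Both lower bounds use the standard sub-Gaussian maximal inequality. Let $\xi$ have at most $s$ coordinates, independent and symmetric in $[-1,1]$. If $z_1,\dots,z_B$ are independent of $\xi$ and satisfy $\|z_b\|_\infty\le h$, then

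$$\mathbb E\max_{b\le B}\langle\xi,z_b\rangle\le h\sqrt{2s\ln B}.\tag{4}$$

**Proof of Proposition 8.** Mirror descent gives $R_{1,n}=O_p(n^{\max\{1/2,1-1/p\}})$ [Srebro et al., 2011]; for $p=\infty$ this is trivial. The upper bounds follow from $R_{B,T}\le R_{1,T}$, Theorem 6 and Proposition 1.

For the lower bounds, let $s=\lceil8\ln B\rceil\le d$, and let $n$ be the largest power of two not exceeding $\min(T,d/s)$. Identify $sn$ of the coordinates with $s\times n$ matrices. Put $1/q=1-1/p$ and $\alpha=(sn)^{-1/p}$.

- If $p\ge2$, let $M=I_n$ and $\beta=s^{-1/q}$.
- If $p<2$, let $M$ be an orthogonal matrix with entries $\pm n^{-1/2}$, and let $\beta=\sqrt n\,(sn)^{-1/q}$.

The arms are $\alpha\Sigma M$ for $\Sigma\in\{\pm1\}^{s\times n}$. They lie in $\mathbb B_p^d$, by Hölder's inequality when $p<2$.

In round $t\le n$, let $g_t=-\beta\,\xi_te_t^\top M$, with $\xi_t$ uniform in $\{\pm1\}^s$. Later costs are zero. We have $\|g_t\|_q=1$, and arm $\Sigma$ costs $-\alpha\beta\langle\xi_t,\Sigma e_t\rangle$.

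The best arm has total cost $-\alpha\beta sn=-n^{\max\{1/2,1/q\}}$. By (4), the learner's expected cost is at least $-\alpha\beta n\sqrt{2s\ln B}\ge-\alpha\beta sn/2$. This bounds $R^{\rm fin}_{B,T}$ from below, and Proposition 1 transfers the bound to $R_{B,T}$. ∎

**Proof of Lemma 10.** Rescale $K$ so that $\max_K|x|=1$. Then $w:=w(K)\ge\sqrt{2/\pi}$. Put $k=\lceil\log_2(2d)\rceil$ and

$$\psi_j(z)=\frac{4^j|z|^2}2,\qquad\Lambda_{j-1}=\frac{41(k+j)^2}k,\qquad\varepsilon_j=2\Lambda_j4^{-j},\qquad\eta_j=\frac{4^{j-1}}{\Lambda_{j-1}^2}.$$

We have $\mathrm{gap}_{\psi_j}(z,z')=4^j|z-z'|^2/8\ge\Lambda_j(|z-z'|-\varepsilon_j)$. Since $\|\cdot\|\le|\cdot|$, the kernels are curved as required. Also $\sum_j\kappa_j=\sum_j14/\Lambda_{j-1}\le14/41<\frac12\ln2$.

The function $e^{-\eta_j\psi_j}$ is Gaussian with standard deviation $s_j=2\Lambda_{j-1}4^{-j}$. With Euclidean distance, this means that

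$$e^{H_j}=(2\pi s_j^2)^{-d/2}\int e^{-\operatorname{dist}(y,K)^2/(2s_j^2)}\,dy.$$

The Wills functional inequality [McMullen, 1991; Vitale, 1996] states that the right side is at most $e^{w/s_j}$. Enlarging $K$ to $[-1,1]^d$ also gives $H_j\le d\ln(1+4^j)\le2jd$.

For $j\le k$, the first estimate gives $H_j/\eta_j\le2w\Lambda_{j-1}\lesssim wk$. For $j>k$ we have $d\le2^j$, and the second estimate gives $H_j/\eta_j\lesssim j^52^{-j}$. Since $\psi_0\le\frac12$ on $K$ and $\varepsilon_J\to0$, Theorem 2 gives regret $O(wk^2)$. ∎

**Proof of Lemma 11.** Choose $m$ and $G$ attaining $\nu$. Put $v=v_m$, $P=GK$ and $Q=[-v/2,v/2]^m$.

*Finding the arms.* By the choice of $m$, the projection $P_I$ of $P$ onto a set $I$ of $j\ge1$ coordinates has volume at most $v_j^j\le(vm/j)^j\le2^mv^j$. Adding the edges of $Q$ to $P$ one at a time gives

$$\mathrm{vol}(P+Q)=\sum_{I\subseteq[m]}\mathrm{vol}_{|I|}(P_I)\,v^{m-|I|}\le(4v)^m.$$

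The function $z\mapsto\mathrm{vol}((P-z)\cap Q)$ is supported on $P+Q$ and has integral $v^{2m}$. So for some $z$, the convex set $P'=(P-z)\cap Q$ has volume at least $(v/4)^m$.

Urysohn's inequality says that a ball minimizes the Gaussian width among convex bodies of a given volume. Hence $\mathbb Eh_{P'}(Z)\gtrsim mv$. Let $\xi_i=\tau^{-1}Z_i\mathbf 1[|Z_i|\le\tau]$. Since $P'\subseteq Q$,

$$\tau\,\mathbb Eh_{P'}(\xi)\ge\mathbb Eh_{P'}(Z)-\frac{mv}2\,\mathbb E\big[|Z_1|\,\mathbf 1[|Z_1|>\tau]\big].$$

Take $\tau$ to be a large universal constant. Choose a finite $\mathcal A\subset K$ such that $G\mathcal A-z$ is a sufficiently fine net of $P'$. Then, for a universal $\gamma\in(0,1]$,

$$\mathbb E\max_{a\in\mathcal A}\langle\xi,Ga-z\rangle\ge\gamma mv.$$

*Choosing the costs.* Put $s=\lceil2\gamma^{-2}\ln B\rceil$. Split $[m]$ into $n=\lceil m/s\rceil\le d$ blocks $I_t$ of size at most $s$, and let

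$$c_t(a)=-\frac1s\sum_{i\in I_t}\xi_i(Ga-z)_i.$$

The linear part of $c_t$ lies in $L$, and its constant part does not affect regret. The best arm has expected total cost at most $-\gamma mv/s$. By (4), the learner's expected cost in each round is at least $-\frac v{2s}\sqrt{2s\ln B}\ge-\gamma v/2$. The expected regret is therefore at least

$$\frac{\gamma mv}s-\Big(\frac ms+1\Big)\frac{\gamma v}2=\frac{\gamma\nu}{2s}-\frac{\gamma v}2.$$

Finally, $v\le2\Delta$ because $P\subseteq[-\Delta,\Delta]^m$. ∎

**Proof of Theorem 9.** Let $\lambda=\inf\{\mathbb Eh_K(AZ):L\subseteq A\mathbb B_2^d\}$, over invertible matrices $A$. Dadush et al. [2018] prove that, for all symmetric convex bodies $K$ and $L$,

$$\lambda\lesssim\mathrm{vb}\cdot\ln^{5/2}(2d),\qquad\mathrm{vb}\lesssim\ln(2d)\ \sup_{m\le d}\ \sup_G\ \mathrm{vol}_m\big((GK)^\circ\big)^{-1/m}.\tag{5}$$

Here $G$ has linearly independent rows $g_1,\dots,g_m\in L$, and $(GK)^\circ=\{a:h_K(\sum_ia_ig_i)\le1\}$ is the polar of $GK$.

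The change of coordinates $x\mapsto A^\top x$, $g\mapsto A^{-1}g$ leaves the game unchanged. It places $L$ inside $\mathbb B_2^d$ and gives $K$ the width $\mathbb Eh_K(AZ)$. So Lemma 10 yields $R_{2,T}\lesssim\lambda\ln^2(2d)$, and the upper bound follows from (5).

Bourgain and Milman [1987] show that $(\mathrm{vol}\,P\cdot\mathrm{vol}\,P^\circ)^{1/m}\gtrsim1/m$ for every symmetric convex body $P\subset\mathbb R^m$. With (5), this gives $\mathrm{vb}\lesssim\nu\ln(2d)$. Lemma 11 now proves the bound on $R^{\rm fin}_{B,T}$.

By Proposition 1, it remains to show that $R_{2,T}\gtrsim\Delta$. Take $x_0\in K$ with $\|x_0\|=\Delta$. Use the single cost $\|x-x^*\|$, with $x^*$ uniform in $\{-x_0,0,x_0\}$. Any two picks leave one of these targets at distance at least $\Delta/2$. Hence $R_{2,T}\ge\Delta/6$. ∎

## C. Section 4: An oracle-efficient algorithm

**Proof of Theorem 12.** Put $D=\max_K|x|\lesssim w(K)$ and $N=Z_1+\dots+Z_n$. Define $\Phi^F=\mathbb E\min_{x\in K}[F(x)+\langle N,x\rangle]$. The minimizer $x(z)$ is unique for almost every $z$. Fix a round with cost $c$, and set

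$$\alpha_i=\mathbb Ec(x_i)-c(x_0),\qquad\beta_i=\mathbb E\big(c(x_0)-c(x_i)\big)_+.$$

Jensen's inequality gives $\alpha_i\ge0$. The expected cost of **FAL** is $c(x_0)-\sum_{i=1}^n2^{-i}\beta_i$.

Fix $0\le i<n$, and measurably choose a subgradient $g_i\in L$ of $c$ at $x_i$. Replacing $c$ by its tangent at $x_i$ gives

$$\Phi^{F+c}-\Phi^F\ge\mathbb Ec(x_i)+\mathbb E\langle g_i,x(N+g_i)-x_i\rangle.$$

Condition on $Z_1,\dots,Z_i$ and absorb the shift $g_i$ into $Z_{i+1}$. The last term becomes $\mathbb E[\rho\,\zeta]$, where

$$\zeta=\langle g_i,x_{i+1}-x_i\rangle,\qquad\rho=\exp\Big(\frac{\langle g_i,Z_{i+1}\rangle}{\sigma^2}-\frac{|g_i|^2}{2\sigma^2}\Big).$$

Conditionally, $\ln\rho$ is Gaussian with variance $v\le\sigma^{-2}$ and mean $-v/2$. So $\mathbb E(|\rho-1|-\frac16)_+\le2^{-n}$ when $C_0$ is large enough. Since $\mathbb E\zeta=0$ and $|\zeta|\le2D$,

$$\mathbb E[\rho\,\zeta]\ge-\tfrac16\mathbb E|\zeta|-2^{1-n}D.$$

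By convexity, $\zeta\le c(x_{i+1})-c(x_i)$. Hence $\mathbb E|\zeta|=2\mathbb E\zeta_+\le2(\alpha_{i+1}+\beta_{i+1}+\beta_i)$. Writing $\Gamma=\Phi^{F+c}-\Phi^F-c(x_0)+2^{1-n}D$, we have shown that

$$\Gamma\ge\alpha_i-\tfrac13(\alpha_{i+1}+\beta_{i+1}+\beta_i)\qquad(0\le i<n).$$

Multiply by $2^{-i}$ and sum. Each $\alpha_i$ with $i<n$ has a nonnegative coefficient, while $\alpha_n\le2D$ and $\beta_0=0$. Thus

$$(2-2^{1-n})\,\Gamma\ge-\sum_{i=1}^n2^{-i}\beta_i-2^{1-n}D.$$

The right side is nonpositive and $2-2^{1-n}\ge1$, so the same lower bound holds for $\Gamma$. The expected cost of the round is therefore at most $\Phi^{F+c}-\Phi^F+2^{2-n}D$.

Sum over rounds, using $\Phi^{F_T}\le\min_KF_T$ and $\Phi^0=-\sigma\sqrt n\,w(K)$. The regret is at most $C_0n\,w(K)+2D$.

An average of $T^2$ samples lies in $K$ and has expected Euclidean error at most $D/T$. Estimating both picks thus adds at most $2D$ to the regret. ∎

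## D. Section 5: Connections to other problems

**Proof of Proposition 13.** Run **FNL** for $T=\lceil R/\delta\rceil$ rounds. In each round, pass the law of its picks to the oracle. If the oracle reports that no point exists, the problem is infeasible, since a feasible point would be a valid answer. Otherwise it returns $x_t$, and we use the cost $c_t=f(\cdot,x_t)$.

Every round has nonnegative expected cost. The regret bound therefore gives $\sum_tf(a,x_t)\ge-R$ for all $a\in K$. By concavity, $x=\frac1T\sum_tx_t$ satisfies $f(a,x)\ge-\delta$ for all $a\in K$. ∎
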